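# On the Limits of Learning Monotone DNF Formulae by DNF Formulae from Uniform Positive and Negative Examples

Claude

*Autonomous unpublished manuscript*

We consider learners that receive uniform positive examples and uniform negative examples, and must have error below $\varepsilon$ on each kind. Assuming the randomized exponential time hypothesis, we show that, for constants $C\ge1$ and $\varepsilon<1/(4^C+1)$, learning monotone $d$-term DNF formulae by DNF formulae with $d^C$ terms takes time $d^{\log d/(\log\log d)^{O(1)}}$. For constant $\varepsilon<1/5$ and hypotheses with $\lceil d\ln(4/\varepsilon)\rceil$ terms the bound is nearly tight: under the same assumption, polynomial time learning of formulae in $n$ variables ends at $d=2^{(\log n)^{1/2+o(1)}}$.

## 1. INTRODUCTION

In the model of Valiant (1984), the difficulty of learning a concept depends on the form in which the answer must be written. Pitt and Valiant (1988) showed that, for each $d\ge2$, it is NP-hard to learn monotone $d$-term DNF formulae by $d$-term formulae when the distribution of the examples is arbitrary.

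Kucera, Marchetti-Spaccamela, and Protasi (1994) showed that this obstacle disappears under the uniform distribution, and more generally under bounded product distributions. For constant $d$, their algorithm finds a $d$-term hypothesis in time $O(n^{d+1}/\varepsilon)$. Their model has separate sources of positive and negative examples, and the error is measured on each source separately. Their algorithm needs only the positive source. We ask how large $d$ can become, in this model, before the form of the answer is again an obstacle.

Sakai and Maruoka (2000) reached $d=O(\log n)$ under the uniform distribution. More is known when the error is measured on the whole cube. There Verbeurgt (1990) learned DNF formulae by DNF formulae in time $n^{O(\log(d/\varepsilon))}$. Servedio (2004) learned monotone formulae with $2^{O(\sqrt{\log n})}$ terms to constant error in polynomial time, using hypotheses of another form (see also Feldman, 2012).

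The closest lower bounds are those of Koch *et al.* (2023), extended to monotone targets by Bshouty (2023). Under the randomized exponential time hypothesis (rETH), Bshouty showed that learning monotone $d$-term formulae with $\varepsilon=1/(16n)$ takes time $n^{\Omega(\log d)}$ for $d$-term hypotheses, and time $n^{\Omega(\log\log d/\log\log\log d)}$ for arbitrary DNF hypotheses. These are distribution free results, and the reduction writes the hard instance into the distribution. The bounds of Cavalar *et al.* (2026) for monotone circuits are also distribution free. For the uniform distribution, Foroughmand-Araabi and Goliaei (2026) proved an unconditional superpolynomial bound for statistical query algorithms. None of these results limits an arbitrary algorithm that receives uniform examples of a monotone formula.

In this paper we prove such a limit in the model of Kucera *et al.* Assume rETH, and fix $C\ge1$ and $\varepsilon<1/(4^C+1)$. Then, for some constant $B$, no algorithm learns monotone $d$-term formulae under the uniform distribution by DNF formulae with $d^C$ terms in time
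$$t_B(d)=d^{\log d/(\log\log d)^B}.$$
The algorithm may use both kinds of examples, and its hypothesis may contain negations. For $d$-term hypotheses the bound holds for every $\varepsilon<1/5$. It also follows, under rETH, that no algorithm polynomial in $n$, $d$, and $1/\varepsilon$ learns the class by DNF formulae of any size.

To show that the bound is nearly tight, we adapt the methods of Verbeurgt and Servedio to the same model. This gives hypotheses with $\lceil d\ln(4/\varepsilon)\rceil$ terms in time $n^{O(1)}(d/\varepsilon)^{O(\log(d/\varepsilon))}$. For such hypotheses and constant $\varepsilon<1/5$, polynomial time therefore suffices up to $2^{O(\sqrt{\log n})}$ terms. Under rETH it does not suffice up to $2^{\sqrt{\log n}(\log\log n)^B}$ terms.

Our lower bound uses both the DNF form of the hypothesis and the separate measurement of the two errors. The hard formulae are almost always true, so it says nothing about error measured on the whole cube.

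## 2. DEFINITIONS

Logarithms are to base 2, and $D$ is the uniform distribution on $\{0,1\}^n$. For a nonconstant formula $f$, let $D^+$ and $D^-$ be the uniform distributions on $f^{-1}(1)$ and $f^{-1}(0)$. We write $\mathrm{Prob}^+$ and $\mathrm{Prob}^-$ for probabilities under them. The distance between two distributions is their total variation distance.

**DEFINITION 2.1.** A formula $g$ is an *$\varepsilon$-approximation* of $f$ if $\mathrm{Prob}^+(g=0)<\varepsilon$ and $\mathrm{Prob}^-(g=1)<\varepsilon$. An algorithm *learns* monotone $d$-term formulae if, given $n,d,\varepsilon$ and independent examples from $D^+$ and $D^-$, it outputs an $\varepsilon$-approximation with probability at least $2/3$, for every nonconstant monotone DNF formula $f$ with at most $d$ terms.

We use rETH through the following consequence (Impagliazzo *et al.*, 2001): no bounded error randomized algorithm decides the satisfiability of 3CNF formulae with $M$ clauses in time $2^{o(M)}$.

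A *label cover instance* is a bipartite multigraph with a map $\pi_e:[s]\to[s]$ on each edge. Labels $a_u,b_v\in[s]$ satisfy the edge $e=(u,v)$ if $\pi_e(a_u)=b_v$. The *value* of the instance is the largest fraction of edges satisfied by one labelling.

**THEOREM 2.2** (Bafna *et al.*, 2024, Theorem 1.2). *For every $\delta>0$ there are a constant $s$ and a polynomial time procedure that maps a 3CNF formula with $M$ clauses to a label cover instance over $[s]$ of size $M(\log M)^{O(1)}$. The value is 1 if the formula is satisfiable and at most $\delta$ otherwise.*

We shall turn label cover instances into objects of the following kind.

**DEFINITION 2.3.** A *table* has $k$ *positions*, of which $k/2$ are *rows* and $k/2$ are *columns*. Each position $i$ has a set $\Sigma_i$ of $Q$ labels. There is also a finite set $\Gamma$ and, for each row $x$ and column $y$, there are maps
$$\varphi_{xy}:\Sigma_x\to\Gamma,\qquad \psi_{xy}:\Sigma_y\to\Gamma,$$
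each taking every value exactly $Q/|\Gamma|$ times.

Labels $a\in\Sigma_x$ and $b\in\Sigma_y$ *agree* if $\varphi_{xy}(a)=\psi_{xy}(b)$. The *value* of the table is the largest fraction of pairs $(x,y)$ that agree under one labelling of the positions.

**DEFINITION 2.4.** Two labels at distinct positions are *compatible* if the positions are both rows, or are both columns, or the labels agree. A *mask* of a table is a random labelling $\sigma=(\sigma_i)$ such that

(i) each $\sigma_i$ is uniform on $\Sigma_i$;

(ii) for $i\ne j$, the probability that $\sigma_i=a$ and $\sigma_j=b$ is at least $Q^{-2}$ if $a,b$ are compatible, and is 0 otherwise.

We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement. We use Harris's inequality, by which an increasing event and a decreasing event are nonpositively correlated under $D$. Finally, the binary entropy function $H$ satisfies
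$$\binom{w}{\rho w}\le 2^{wH(\rho)},\qquad 1-H(\rho)\ge\frac{(1-2\rho)^2}{2}.\tag{1}$$

## 3. NONLEARNABILITY OF $d$-TERM MONOTONE DNF FORMULAE UNDER THE UNIFORM DISTRIBUTION

Under a fixed distribution, a hard instance can only be encoded in the target formula. Moreover, the reduction cannot be able to evaluate the target, since monotone formulae are easy to learn with membership queries (Valiant, 1984). We therefore need a target whose terms depend on the solution of a hard problem, but whose examples can be generated without that solution.

Given a table, put $w=(kQ)^3$. For each position $i$ and label $a\in\Sigma_i$, introduce a *block* $(i,a)$ of $w$ boolean variables. This gives $n_0=(kQ)^4$ variables. If $n>n_0$, the remaining variables belong to no block.

**DEFINITION 3.1.** For a row $x$, a column $y$, and a set $G\subseteq\Gamma$, the corresponding *cut* is the set of blocks
$$\{(x,a):\varphi_{xy}(a)\in G\}\ \cup\ \{(y,b):\psi_{xy}(b)\notin G\}.$$
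The distribution $D^0$ is obtained by drawing a vector from $D$, choosing $x,y,G$ uniformly and independently, and setting all variables of the cut to 0.

Every cut has exactly $Q$ blocks. The use of a set and its complement comes from the set cover reduction of Lund and Yannakakis (1994).

We first describe the argument informally. Each term of the target takes one variable from each block selected by a sample of a mask. To falsify all the terms, an assignment must set many blocks to 0, and each such block costs a factor $2^{-w}$ in probability. Almost all negative examples therefore use a cheapest possible set of blocks. The main point is that the cheapest sets are determined by the pairwise properties of the mask: they are exactly the cuts. Hence $D^-$ is extremely close to $D^0$, which depends only on the table (Lemma 3.6). On the other hand, no small DNF formula separates $D$ from $D^0$ well if the table has small value (Lemma 3.7).

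This leads to the following algorithm. Here $\mathcal L$ is a supposed learner for formulae in $n(d)$ variables, and $\theta$ is a small constant fixed later.

**ALGORITHM 3.2.** {Testing a 3CNF formula $F$ with $M$ clauses}

> **begin**
>
> build a table from $F$ by Lemma 3.4, with parameter $\theta$;
>
> $d:=(kQ)^{54}\,2^{k+\lceil4\sqrt k\rceil}$; $\ n:=n(d)$;
>
> run $\mathcal L(n,d,\varepsilon)$ for at most $t_B(d)$ steps, drawing its positive examples from $D$ and its negative examples from $D^0$;
>
> **if** $\mathcal L$ has not returned a DNF formula $g$ with at most $d^C$ terms **then** reject;
>
> estimate $D(g=0)$ and $D^0(g=1)$ from $M$ samples each;
>
> **if** both estimates are at most $\varepsilon+2\theta$ **then** accept **else** reject
>
> **end.**

Two lemmas are needed to build the table. The first groups the vertices of a label cover instance into about $\sqrt M$ classes, in the spirit of the birthday repetition of Aaronson *et al.* (2014). From now on $M$ is sufficiently large.

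**LEMMA 3.3.** *For every $\delta>0$, a randomized polynomial time procedure maps $F$ to a label cover instance over a constant alphabet $[s]$, without isolated vertices, with the following properties.*

(i) *The two sides are partitioned into classes $L_1,\dots,L_K$ and $R_1,\dots,R_K$. Each set $E_{\alpha\beta}$ of edges between $L_\alpha$ and $R_\beta$ has the same size $r=\Theta(\log M)$, and $\frac12\sqrt{M/\log M}\le K\le\sqrt M(\log M)^{O(1)}$.*

(ii) *If $F$ is satisfiable, the value is 1. Otherwise it is at most $\delta$ with probability $1-o(1)$.*

*Proof.* Apply Theorem 2.2 with $\delta_0=\delta/7$; we may assume $\delta\le1$. After repeating all edges equally often if necessary, their number $m$ satisfies $M\le m\le M(\log M)^{O(1)}$.

Replace each vertex by as many copies as its degree. Draw $N=\lceil m(1+\ln s)/\delta_0^2\rceil$ new edges independently. Each is obtained by choosing a uniform old edge and a uniform copy of each endpoint, and it keeps the map of the old edge. Value 1 is preserved.

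Suppose that $F$ is unsatisfiable. A fixed labelling of the copies satisfies a drawn edge with probability at most $\delta_0$, since we could label each old vertex by a random copy. By Hoeffding's bound, except with probability $s^{2m}e^{-2\delta_0^2N}\le e^{-2m}$, no labelling satisfies more than $2\delta_0N$ drawn edges.

Put $K=\lfloor\sqrt{N/\log M}\rfloor$, $\mu=N/K^2$, and $r=\lfloor\mu/2\rfloor$. Assign each copy independently to a uniform class on its side. Let $P$ be the number of ordered pairs of drawn edges, equal or not, that share an endpoint. A drawn edge meets a given copy with probability $1/m$, so $\mathbf E P\le N+2N^2/m=O(N)$.

Given the drawn edges, $|E_{\alpha\beta}|$ has mean $\mu$ and variance at most $P/K^2$. By Chebyshev's inequality and averaging, $|E_{\alpha\beta}|<r$ has probability $O(1/\mu)=o(1)$. Thus, with probability $1-o(1)$, only an $o(1)$ fraction of these sets have fewer than $r$ edges.

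Bring each $E_{\alpha\beta}$ to size $r$ by deleting edges, or by adding edges with new endpoints and the identity map. Delete isolated vertices. Value 1 is again preserved. There are $K^2r\ge N/3$ edges, so in the unsatisfiable case the value is at most $6\delta_0+o(1)\le\delta$ with probability $1-o(1)$. ∎

The second lemma hides a solution from every pair of positions. It uses the polynomial sharing of Shamir (1979) and Ben-Or *et al.* (1988). The idea of verifying a shared solution by comparing pairs of views is that of Ishai *et al.* (2007).

**LEMMA 3.4.** *For every $\theta>0$ there are an integer $c\ge1$ and a randomized procedure that maps $F$, in time $2^{O(k)}$, to a table with*
$$\sqrt M\le k\le\sqrt M(\log M)^c,\qquad \log Q=o(k),\qquad|\Gamma|\ge k^3.$$
*If $F$ is satisfiable, the table has a mask. Otherwise its value is at most $\theta$ with probability $1-o(1)$.*

*Proof.* Apply Lemma 3.3 with $\delta=\theta^{15}/2$. Put $h=\lceil\log^3M\rceil$ and $k=2Kh$. Let $\mathbb F$ be a prime field of size $q$, where $Kh<q\le2Kh$, and regard $[s]$ as a subset of $\mathbb F$. Name the rows by distinct nonzero elements of $\mathbb F$, and divide them into $K$ classes of size $h$. Do the same for the columns.

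Let $\Phi:\mathbb F^s\to\mathbb F^t$ be the map with components $z_az_b$, for $a<b$, and $z_1+\dots+z_s-1$. Then $\Phi(z)=0$ exactly when $z$ is one of the unit vectors $\mathbf 1_a$. Put $\Psi(z)=(z,\Phi(z))$. For an edge $e$ put $\lambda_e(z)=\sum_a\pi_e(a)z_a$, so that $\lambda_e(\mathbf 1_a)=\pi_e(a)$.

*The table.* A label of a column in class $\beta$ consists of an element $b_v\in\mathbb F$ for each $v\in R_\beta$, and a vector $P_e=(P'_e,P''_e)$ of univariate polynomials for each edge $e=(u,v)$ with $v\in R_\beta$. Here $P'_e$ has $s$ components of degree at most 2, and $P''_e$ has $t$ components of degree at most 4. We require
$$\lambda_e(P'_e(0))=b_v,\qquad P''_e(0)=0.\tag{2}$$
These labels form a linear space $\mathcal C_\beta$. Note that (2) restricts only the constant coefficients of the polynomials.

A label of a row in class $\alpha$ consists of arbitrary vectors $z_u\in\mathbb F^s$ for $u\in L_\alpha$, and arbitrary vectors $\omega^1_e,\omega^2_e\in\mathbb F^{s+t}$ for the edges $e$ meeting $L_\alpha$.

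Put $\Gamma=\mathbb F^{(s+t)r}$. For a row $x$ in class $\alpha$ and a column $y$ in class $\beta$, the maps $\varphi_{xy}$ and $\psi_{xy}$ list, respectively, the left and right sides of the equations
$$\Psi(z_u)+y\,\omega_e^1+y^2\omega_e^2=P_e(x),\qquad e=(u,v)\in E_{\alpha\beta}.\tag{3}$$
Both maps take all values equally often, because $x,y\neq0$ and both $\omega_e^1$ and the linear coefficient of $P_e$ are unrestricted.

Each label set is a vector space of dimension $O(Kr)$. Append coordinates, ignored by the maps, so that all have the same size $Q$. Then $\log Q=O(K\log^2M)=o(k)$, and $|\Gamma|\ge q^r\ge k^3$.

*The mask.* Suppose that the labels $a_u,b_v$ satisfy all edges. For each $u$, choose a uniform vector $A_u$ of $s$ polynomials of degree at most 2 with $A_u(0)=\mathbf 1_{a_u}$. The elements $b_v$ and the polynomials $\Psi\circ A_u$ satisfy (2), so they form an element $c^0_\beta\in\mathcal C_\beta$. Choose uniform $c^1_\beta,c^2_\beta\in\mathcal C_\beta$, and denote their polynomials by $P^1_e,P^2_e$. All choices are independent.

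A column $y$ in class $\beta$ receives the label
$$c_\beta(y)=c^0_\beta+y\,c^1_\beta+y^2c^2_\beta.$$
A row $x$ receives $z_u=A_u(x)$, $\omega^1_e=P^1_e(x)$, and $\omega^2_e=P^2_e(x)$. The appended coordinates are uniform and independent. Equations (3) always hold.

We use the following observation. If the linear and quadratic coefficients of a polynomial are uniform and independent of each other and of its other coefficients, then its values at two distinct nonzero points are uniform and independent.

Applied conditionally on the $A_u$, this shows that any two column labels are uniform and independent. Applied to the polynomials $A_u,P^1_e,P^2_e$, it shows the same for any two row labels.

Now take a row $x$ in class $\alpha$ and a column $y$ in class $\beta$. Because of the summand $y\,c^1_\beta$, the label $c_\beta(y)$ is independent of the collection consisting of all $A_u$, of $c^2_\beta$, and of all $c^1_{\beta'},c^2_{\beta'}$ with $\beta'\ne\beta$. Given $c_\beta(y)$, the entries of the row label other than $\omega^1_e$, $e\in E_{\alpha\beta}$, are therefore uniform and independent. The excepted entries are determined by (3). So the row label is uniform among those that agree with $c_\beta(y)$, and each agreeing pair has probability $|\Gamma|/Q^2$. This verifies Definition 2.4.

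*The value.* Fix a labelling of the table under which a fraction $\gamma$ of the pairs agree. Choose five rows $x_1,\dots,x_5$ from each row class and three columns $y_1,y_2,y_3$ from each column class, uniformly and independently. Call $(\alpha,\beta)$ *complete* if its five rows are distinct, its three columns are distinct, and all fifteen pairs agree.

Let $J(x,y)$ be the indicator of agreement. Within one pair of classes, two applications of Jensen's inequality give
$$\mathbf E\prod_{i,j}J(x_i,y_j)\ \ge\ \Big(\mathbf E_y\big(\mathbf E_xJ(x,y)\big)^5\Big)^3\ \ge\ (\mathbf E J)^{15}.$$
Averaging over the classes, and allowing for repeated choices, the expected fraction of complete pairs is at least $\gamma^{15}-13/h$.

We now label the label cover instance. For $u\in L_\alpha$, let $z_u^i$ be the entry of row $x_i$. Interpolate $z_u^1,z_u^2,z_u^3$ at $x_1,x_2,x_3$ by polynomials of degree at most 2. If the value at 0 is $\mathbf 1_a$, give $u$ the label $a$.

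For a class $\beta$, interpolate the three column labels at $y_1,y_2,y_3$ in the same way. The value at 0 is a linear combination of these labels, so it is an element $((b_v^*),(P_e))$ of $\mathcal C_\beta$. Give $v$ the label $b_v^*$ if this lies in $[s]$. In all cases not covered, use the label 1.

Let $(\alpha,\beta)$ be complete and let $e=(u,v)\in E_{\alpha\beta}$. Interpolating (3) to $y=0$ gives $P_e(x_i)=\Psi(z_u^i)$ for $i=1,\dots,5$. Hence $P'_e$ is the interpolant used for $u$. Also, $\Phi\circ P'_e$ and $P''_e$ have degree at most 4 and coincide at five points, so they are equal. By (2), $P'_e(0)$ is a unit vector $\mathbf 1_a$, and $b_v^*=\pi_e(a)$. Thus $e$ is satisfied.

All the sets $E_{\alpha\beta}$ have the same size. So if the label cover instance has value at most $\delta$, then $\gamma^{15}\le\delta+13/h\le\theta^{15}$. ∎

We turn to the target formula. Its terms will be chosen at random, as in the approximation of monotone functions by O'Donnell and Wimmer (2007). Fix a table with a mask $\sigma$. A *random term* is obtained by sampling $\sigma$ and then, independently for each position $i$, choosing a uniform variable of the block $(i,\sigma_i)$.

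Let $\xi$ be an assignment to the $n_0$ block variables. A block in which a fraction $\rho$ of the variables equal 1 has *cost* $1-H(\rho)$. The block is *dead* if $\rho=0$, in which case its cost is 1. We call $\xi$ *light* if the total cost of all blocks is at most $Q+1/(2Q)$, and *heavy* otherwise. A light assignment has at most $Q$ dead blocks.

**LEMMA 3.5.** *Suppose that $\xi$ is light and that its set $S$ of dead blocks is not a cut. Then $\xi$ satisfies a random term with probability at least $2^{-k-4\sqrt k}/(4Q^2w^{16})$.*

*Proof.* Let $Z$ be the number of positions $i$ with $(i,\sigma_i)\in S$, and let $p$ be the probability that $Z=0$. We have $\mathbf EZ=|S|/Q\le1$, and therefore
$$p=1-|S|/Q+\mathbf E\max(Z-1,0).$$

We claim that $p\ge Q^{-2}$. This is clear if $|S|<Q$. It follows from Definition 2.4(ii) if $S$ contains two compatible labels at distinct positions.

In the remaining case, $|S|=Q$, the set $S$ lies within one row $x$ and one column $y$, and none of its labels at $x$ agrees with one of its labels at $y$. Let $G$ be the image under $\varphi_{xy}$ of its labels at $x$. Then $S$ is contained in the cut of $(x,y,G)$. Both sets have size $Q$, so $S$ is a cut, contrary to assumption. This proves the claim.

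Let $W$ be the total cost of the $k$ blocks $(i,\sigma_i)$. Since each $\sigma_i$ is uniform and $\xi$ is light,
$$\mathbf EW\le1+\frac1{2Q^2}\le1+\frac p2.$$
Call $\sigma$ *good* if $Z=0$ and $W\le2$, and let $p'$ be the probability of this event. Since $W\ge1$ whenever $Z>0$,
$$\mathbf EW\ge(1-p)+2(p-p').$$
It follows that $p'\ge p/4\ge1/(4Q^2)$.

Fix a good $\sigma$. Let $\rho_i$ be the fraction of ones in the block $(i,\sigma_i)$, and put $u_i=1-2\rho_i$. By (1), $\sum u_i^2\le4$, and so $\sum|u_i|\le2\sqrt k$.

At most 16 positions have $u_i>1/2$. For these we use $2\rho_i\ge1/w$, which holds because the block is not dead. For the others we use $2\rho_i=1-u_i\ge4^{-|u_i|}$. Given $\sigma$, the term is therefore satisfied with probability
$$\prod_i\rho_i\ \ge\ 2^{-k}\,w^{-16}\,2^{-4\sqrt k}.$$
Multiplying by $p'$ gives the result. ∎

**LEMMA 3.6.** *Suppose that a table has a mask, that $k$ is sufficiently large, and that $|\Gamma|\ge k^3$. Put $\eta=2^{-k^3}$ and $d=(kQ)^{54}2^{k+\lceil4\sqrt k\rceil}$. For each $n\ge n_0$, there is a nonconstant monotone formula $f$ with at most $d$ terms for which $D^+$ is within $\eta$ of $D$, and $D^-$ is within $4\eta$ of $D^0$.*

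*Proof.* Variables outside the blocks will not occur in $f$ and do not affect the distances, so let $n=n_0$.

Take the disjunction of $d$ independent random terms. The product of $d$ and the probability bound of Lemma 3.5 is at least $n_0$. So an assignment covered by that lemma falsifies all the terms with probability at most $e^{-n_0}$. Since $2^{n_0}e^{-n_0}<1$, we can fix an outcome $f$ that is true on every such assignment.

Every term has a variable in every cut. Indeed, $\sigma_x$ and $\sigma_y$ have the same image in $\Gamma$. The cut of $(x,y,G)$ contains $(x,\sigma_x)$ if this image is in $G$, and contains $(y,\sigma_y)$ otherwise. Thus $f=0$ whenever all blocks of some cut are dead. In particular, $D(f=0)\ge2^{-wQ}$.

Let $Y$ be the set of light assignments whose dead blocks form a cut. We have shown that $Y$ is exactly the set of light negative examples of $f$.

There are $(w+1)^{kQ}$ ways to prescribe the number of ones in each block. By (1), a prescription of total cost $z$ has probability at most $2^{-wz}$. Since $w=(kQ)^3$, for large $k$ we obtain
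$$D(\text{heavy})\le(w+1)^{kQ}\,2^{-w/(2Q)}\,2^{-wQ}\le\eta\,2^{-wQ}.\tag{4}$$
So $D^-$ is within $\eta$ of the uniform distribution on $Y$.

Define $D^1$ in the same way as $D^0$, except that the cut is uniform among all distinct cuts. By (4), a sample of $D^1$ is heavy with probability at most $\eta$. If it is light, its dead blocks are exactly the chosen cut. Each point of $Y$ thus arises from exactly one cut, and all points of $Y$ have the same probability. So $D^1$ is also within $\eta$ of the uniform distribution on $Y$.

Call a cut *trivial* if $G=\varnothing$ or $G=\Gamma$. A nontrivial cut meets both $x$ and $y$, and determines $(x,y,G)$. Hence $D^0$ and $D^1$ coincide conditionally on a nontrivial cut. A trivial cut is chosen with probability $2^{1-|\Gamma|}\le2\eta$ for $D^0$, and with no greater probability for $D^1$. Their distance is therefore at most $2\eta$, and the assertion about $D^-$ follows.

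Finally, $|\Gamma|\le Q$, so there are at most $k^22^Q$ cuts. Hence $D(f=0)\le(k^22^Q+1)2^{-wQ}\le\eta$, which gives the assertion about $D^+$. ∎

The next lemma applies to every table. As in Koch *et al.* (2023) and Bshouty (2023), we discard long terms and show that a short term often survives when a positive example is turned into a negative one.

**LEMMA 3.7.** *Suppose that a table has value at most $\theta$, and let $A>0$. Every DNF formula $g$ with at most $2^{Ak}/k$ terms satisfies*
$$D^0(g=1)\ \ge\ 4^{-A}D(g=1)-\theta-1/k.$$

*Proof.* Call a term *short* if it has at most $Ak$ distinct literals. The other terms are satisfied with total probability at most $1/k$ under $D$. So a uniform $\xi$ satisfies a short term with probability at least $D(g=1)-1/k$.

Fix such an assignment $\xi$ and such a term $T$. Setting a cut to 0 leaves $T$ true unless the cut contains an unnegated variable of $T$. It suffices to show that a random cut avoids these variables with probability at least $4^{-A}-\theta$.

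Let $\Lambda_i$ be the set of labels $a$ for which the block $(i,a)$ contains an unnegated variable of $T$, and put $l_i=|\Lambda_i|$. For uniform $x,y$ we have $\mathbf E(l_x+l_y)\le2A$. By convexity,
$$\mathbf E\,2^{-l_x-l_y}\ge4^{-A}.\tag{5}$$

Say that $(x,y)$ *collides* if $\varphi_{xy}(\Lambda_x)$ meets $\psi_{xy}(\Lambda_y)$. Label each position independently by a uniform member of $\Lambda_i$, or arbitrarily if $\Lambda_i$ is empty. A colliding pair then agrees with probability at least $1/(l_xl_y)\ge2^{-l_x-l_y}$. So colliding pairs contribute at most $\theta$ to the expectation in (5).

If $(x,y)$ does not collide, the cut avoids the unnegated variables of $T$ whenever $G$ misses $\varphi_{xy}(\Lambda_x)$ and contains $\psi_{xy}(\Lambda_y)$. This has probability at least $2^{-l_x-l_y}$. Averaging over $x,y$ gives the required bound. ∎

We can now analyse Algorithm 3.2.

**THEOREM 3.8.** *Assume rETH, and let $C\ge1$ and $0<\varepsilon<1/(4^C+1)$ be constants. There is an integer $B\ge3$ for which the following holds, where $t_B(d)=d^{\log d/(\log\log d)^B}$.*

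*Let $n(d)$ be computable in time $t_B(d)$ and satisfy $d\le n(d)\le t_B(d)$ for large $d$; for example, $n(d)=d$. Then no algorithm, for all large $d$, learns monotone $d$-term formulae in $n(d)$ variables under the uniform distribution, with error $\varepsilon$ and in time $t_B(d)$, by DNF formulae with at most $d^C$ terms.*

*Proof.* Choose $A>C$ such that $\kappa=4^{-A}(1-\varepsilon)-\varepsilon$ is positive. Put $\theta=\kappa/8$, take $c$ from Lemma 3.4, and put $B=2c+1$. Suppose that a learner $\mathcal L$ exists, and run Algorithm 3.2.

Since $\log Q=o(k)$, we have $\log d=(1+o(1))k$. Also $n\ge d\ge n_0$. By Hoeffding's bound, both final estimates are accurate to within $\theta$ with probability $1-o(1)$.

Suppose that $F$ is satisfiable, and take $f$ from Lemma 3.6. The learner requests at most $t_B(d)\le2^{2k^2}$ examples. So the simulated run is within distance $4\cdot2^{2k^2-k^3}=o(1)$ of a run on true examples of $f$. With probability at least $2/3-o(1)$, it returns an $\varepsilon$-approximation $g$ of $f$ with at most $d^C$ terms. Then $D(g=0)$ and $D^0(g=1)$ are both at most $\varepsilon+4\eta\le\varepsilon+\theta$. Hence the algorithm accepts with probability at least $2/3-o(1)$.

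Suppose that $F$ is unsatisfiable. With probability $1-o(1)$, the table has value at most $\theta$ and the estimates are accurate. If the algorithm then accepted, both $D(g=0)$ and $D^0(g=1)$ would be at most $\varepsilon+3\theta$. As $d^C\le2^{Ak}/k$, Lemma 3.7 would give
$$\varepsilon+3\theta\ \ge\ 4^{-A}(1-\varepsilon-3\theta)-\theta-1/k.$$
This implies $8\theta=\kappa\le7\theta+1/k$, which is false for large $k$. So the algorithm accepts with probability $o(1)$.

The running time is polynomial in $2^k$ and $t_B(d)$. We have $k=o(M)$ and $\log\log d\ge\frac12\log M$, so
$$\log t_B(d)=O\!\left(\frac{M(\log M)^{2c}}{(\log M)^B}\right)=O\!\left(\frac M{\log M}\right).$$
Run the algorithm twice and accept if either run accepts. This decides satisfiability with bounded error in time $2^{o(M)}$, contradicting rETH. ∎

**COROLLARY 3.9.** *Assume rETH, and consider learning in the sense of Definition 2.1.*

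(i) *No algorithm polynomial in $n$, $d$, and $1/\varepsilon$ learns monotone DNF formulae by DNF formulae.*

(ii) *Let $C,\varepsilon,B$ be as in Theorem 3.8. No algorithm polynomial in $n$ learns monotone $d$-term formulae by $d^C$-term DNF formulae with error $\varepsilon$ for all $d\le2^{\sqrt{\log n}(\log\log n)^B}$.*

*Proof.* For (i), suppose that the time is at most $(nd/\varepsilon)^a$. Take $n=d$, $C=2a+1$, and $\varepsilon=4^{-C}/2$. For large $d$, the time and hence the number of output terms are at most $d^C$. This contradicts Theorem 3.8.

For (ii), take for $n(d)$ an easily computed power of two with $\log n=\Theta(\log^2d/(\log\log d)^{B+1})$. For large $d$ we have $d\le n$ and $\log d\le\sqrt{\log n}(\log\log n)^B$. Every fixed polynomial in $n$ is eventually below $t_B(d)$, so Theorem 3.8 applies. ∎

As in the theorem of Pitt and Valiant, the difficulty lies in the form of the hypothesis. The CNF formula stating that no block is dead is false on the support of $D^0$ and almost always true under $D$. It therefore approximates every target given by Lemma 3.6.

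## 4. A NEARLY MATCHING ALGORITHM

The algorithm of this section selects influential variables, as in Servedio (2004), and then covers the positive examples greedily by short terms, as in Verbeurgt (1990). We give the proof because, in the present model, either class of examples may have exponentially small probability. Monotone terms are identified with sets of variables.

Let $0<\varepsilon<1/2$ and put
$$J=\lceil d\ln(4/\varepsilon)\rceil,\quad \nu=\frac{\varepsilon}{8J},\quad \ell=\lceil\log(4/\nu)\rceil,\quad \tau=\frac{\nu}{\ell2^\ell},\quad L=\lceil\log(8d/\tau)\rceil.$$
Then $\ell\le L=O(\log(d/\varepsilon))$. Following Kucera *et al.*, call a term $T$ of $f$ *strong* if $\mathrm{Prob}^+(T=1)\ge\nu$.

**LEMMA 4.1.** *In time polynomial in $n$, $d$, and $1/\varepsilon$, one can find a set $V$ of at most $100dL$ variables such that, with probability at least $9/10$, every strong term has a subset $T^*\subseteq V$ with $|T^*|\le4L$ and $\mathrm{Prob}^-(T^*=1)\le\nu$.*

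*Proof.* Let $p=D(f=1)$, and let $I_v$ be the probability under $D$ that flipping $v$ changes $f$. By monotonicity,
$$\mathrm{Prob}^+(v=1)-\mathrm{Prob}^-(v=1)=\frac{I_v}{4p(1-p)}.$$
By sampling we can thus find, with probability at least $19/20$, a set $V_0$ that contains all $v$ with $I_v\ge\tau p(1-p)$, and only variables with $I_v\ge\tau p(1-p)/2$. Let $V=V_0$ if $|V_0|\le100dL$. Otherwise let $V$ be a uniform subset of $V_0$ of size $100dL$.

Let $T$ be a strong term, and let $Z\subseteq T\setminus V_0$ with $|Z|\le\ell$. If a negative example satisfies $T\setminus Z$, then $f$ is not constant on the subcube obtained by varying $Z$. Such a subcube contains a point where flipping some $v\in Z$ changes $f$. Hence
$$D\big((T\setminus Z)=1\text{ and }f=0\big)\le2^\ell\sum_{v\in Z}I_v\le\nu p(1-p).\tag{6}$$
If $|Z|=\ell$, then $T\setminus Z$ is satisfied with probability at least $2^\ell\nu p\ge4p$, whereas (6) bounds this probability by $2p$. So $|T\setminus V_0|<\ell$. Applying (6) with $Z=T\setminus V_0$, the term $T'=T\cap V_0$ satisfies $\mathrm{Prob}^-(T'=1)\le\nu$.

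Let $w_0$ be the least size of a term of $f$. Then $2^{-w_0}\le p\le d2^{-w_0}$, and each strong term has size at most $w_0+L$. Summing over the terms $U$ of $f$ that contain $v$, Harris's inequality gives
$$I_v\le2\sum_{U\ni v}D\big((U\setminus\{v\})=1\text{ and }f=0\big)\le4(1-p)\sum_{U\ni v}2^{-|U|}.$$
So each $v\in V_0$ lies in a term $U$ with $2^{-|U|}\ge\tau p/(8d)$. Such a term has size at most $w_0+L$. Thus $|V_0|\le d(w_0+L)$.

If $w_0\le3L$, then $V=V_0$, and we take $T^*=T'$.

If $w_0>3L$, then $p\le1/2$. Any $\ell$ variables of $T'\cap V$ now form a suitable $T^*$, because $2^{-\ell}/(1-p)\le\nu$. We have $|T'|\ge w_0-L\ge2L$, which suffices when $V=V_0$. Otherwise we use $|T'|\ge(w_0+L)/2\ge|V_0|/(2d)$, so that $|T'\cap V|$ has mean at least $50L$. By Chernoff's bound, all these intersections have size at least $\ell$, except with probability $de^{-6L}<1/20$. ∎

**THEOREM 4.2.** *For $0<\varepsilon<1/2$, monotone $d$-term formulae can be learned under the uniform distribution, in the sense of Definition 2.1, by monotone formulae with at most $\lceil d\ln(4/\varepsilon)\rceil$ terms, in time $n^{O(1)}(d/\varepsilon)^{O(\log(d/\varepsilon))}$.*

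*Proof.* Compute $V$, and take as candidates its subsets of size at most $4L$. There are $(d/\varepsilon)^{O(\log(d/\varepsilon))}$ of them. Estimate $\mathrm{Prob}^-(T=1)$ to within $\nu$ for each candidate $T$, and keep those whose estimate is at most $2\nu$.

Next draw enough positive examples that every disjunction of at most $J$ candidates has frequency within $\varepsilon/8$ of its probability. By Hoeffding's bound, polynomially many examples make all these estimates correct with probability at least $9/10$. Assume that they are correct and that Lemma 4.1 has succeeded; this has probability at least $4/5$.

All the terms $T^*$ are kept. They cover all but $d\nu\le\varepsilon/8$ of $D^+$, and hence all but a fraction $\varepsilon/4$ of the sample. Perform $J$ greedy steps, each choosing a kept candidate that covers the most uncovered examples. Since there are at most $d$ terms $T^*$, the resulting formula $g$ covers a fraction at least
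$$\big(1-(1-1/d)^J\big)(1-\varepsilon/4)\ \ge\ 1-\varepsilon/2$$
of the sample. Therefore $\mathrm{Prob}^+(g=0)\le5\varepsilon/8$ and $\mathrm{Prob}^-(g=1)\le3J\nu<\varepsilon$. ∎

**COROLLARY 4.3.** *Fix $0<\varepsilon<1/5$. Consider learning monotone $d$-term formulae, in the sense of Definition 2.1, by DNF formulae with at most $\lceil d\ln(4/\varepsilon)\rceil$ terms. Time polynomial in $n$ suffices for all $d\le2^{O(\sqrt{\log n})}$. Under rETH, there is a constant $B$ such that no algorithm polynomial in $n$ succeeds for all $d\le2^{\sqrt{\log n}(\log\log n)^B}$.*

*Proof.* The first assertion follows from Theorem 4.2. For the second, choose $C>1$ with $\varepsilon<1/(4^C+1)$. Since $\lceil d\ln(4/\varepsilon)\rceil\le d^C$ for large $d$, the proof of Corollary 3.9(ii) applies. ∎

## REFERENCES

1. AARONSON, S., IMPAGLIAZZO, R., AND MOSHKOVITZ, D. (2014), AM with multiple Merlins, *in* "Proceedings, 29th Conference on Computational Complexity."
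2. BAFNA, M., MINZER, D., AND VYAS, N. (2024), Quasi-linear size PCPs with small soundness from HDX, with an appendix by Z. Yun, arXiv:2407.12762.
3. BEN-OR, M., GOLDWASSER, S., AND WIGDERSON, A. (1988), Completeness theorems for non-cryptographic fault-tolerant distributed computation, *in* "Proceedings, 20th ACM Symposium on Theory of Computing."
4. BSHOUTY, N. H. (2023), Superpolynomial lower bounds for learning monotone classes, arXiv:2301.08486.
5. CAVALAR, B., DE REZENDE, S. F., GRAY, M., AND SANTHANAM, R. (2026), ETH-hardness of learning monotone circuits and approximating their size, arXiv:2607.12331.
6. FELDMAN, V. (2012), Learning DNF expressions from Fourier spectrum, arXiv:1203.0594.
7. FOROUGHMAND-ARAABI, M.-H., AND GOLIAEI, S. (2026), Non-evolvability of monotone DNF under the uniform distribution, arXiv:2611.39749.
8. IMPAGLIAZZO, R., PATURI, R., AND ZANE, F. (2001), Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63**, 512–530.
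9. ISHAI, Y., KUSHILEVITZ, E., OSTROVSKY, R., AND SAHAI, A. (2007), Zero-knowledge from secure multiparty computation, *in* "Proceedings, 39th ACM Symposium on Theory of Computing."
10. KOCH, C., STRASSLE, C., AND TAN, L.-Y. (2023), Superpolynomial lower bounds for decision tree learning and testing, *in* "Proceedings, 34th ACM–SIAM Symposium on Discrete Algorithms."
11. KUCERA, L., MARCHETTI-SPACCAMELA, A., AND PROTASI, M. (1994), On learning monotone DNF formulae under uniform distributions, *Inform. and Comput.* **110**, 84–95.
12. LUND, C., AND YANNAKAKIS, M. (1994), On the hardness of approximating minimization problems, *J. Assoc. Comput. Mach.* **41**, 960–981.
13. O'DONNELL, R., AND WIMMER, K. (2007), Approximation by DNF: Examples and counterexamples, *in* "Proceedings, 34th International Colloquium on Automata, Languages and Programming."
14. PITT, L., AND VALIANT, L. G. (1988), Computational limitations on learning from examples, *J. Assoc. Comput. Mach.* **35**, 965–984.
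15. SAKAI, Y., AND MARUOKA, A. (2000), Learning monotone log-term DNF formulas under the uniform distribution, *Theory Comput. Systems* **33**, 17–33.
16. SERVEDIO, R. A. (2004), On learning monotone DNF under product distributions, *Inform. and Comput.* **193**, 57–74.
17. SHAMIR, A. (1979), How to share a secret, *Comm. ACM* **22**, 612–613.
18. VALIANT, L. G. (1984), A theory of the learnable, *Comm. ACM* **27**, 1134–1142.
19. VERBEURGT, K. (1990), Learning DNF under the uniform distribution in quasi-polynomial time, *in* "Proceedings, 3rd Workshop on Computational Learning Theory."
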